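\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\infer}[3]{\dfrac{#1}{#2}\;(#3)}
\newcommand{\sysM}[1]{\mathbf{M}^{\omega}_{#1}}
\newcommand{\sysG}{\mathbf{G}^{\omega}}
\newcommand{\sysGn}{\mathbf{G}^{n}}
\newcommand{\sysF}{\mathbf{F}^{\omega}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\clo}{\mathsf{clo}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Kt}{\mathsf{K}_t}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Mod}{\mathfrak{M}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\val}[1]{\|#1\|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Finite models and cut-elimination for Kozen's $\omega$-rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
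\maketitle

\begin{abstract}
We show that Kozen's $\omega$-rule, with cut and at least two fixed point variables, axiomatizes the mu-calculus over the finite frames of any normal modal logic that has the global finite model property. In a first-order calculus with cut, the same rule derives exactly the finitely valid sentences of guarded negation fixed point logic. For a labelled calculus for the mu-calculus with converse, we show that cut adds no theorems if there is one fixed point variable, and that it does if there are two.
\end{abstract}

\section{Introduction}

The modal $\mu$-calculus was designed as an extension of the basic modal logic $\K$, but its fixed points make sense over any modal or first-order base logic. Two familiar instances are the $\mu$-calculus with converse and guarded fixed point logic. In both cases the base logic has the finite model property and the fixed points destroy it~\cite{streett,gw}. Validity in finite models then becomes a logic of its own.

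Kozen~\cite{kozen} axiomatizes the $\mu$-calculus over $\K$ by means of the $\omega$-rule, which infers a greatest fixed point from all its finite approximations. This rule fails in some infinite models, and Kozen justifies it through the finite model property. J\"ager et al.~\cite{jks} prove that such a system does not need cut. Mints and Studer~\cite{ms} transform finitary proofs syntactically into cut-free proofs with the $\omega$-rule, provided the language has only one fixed point variable. All three papers work over $\K$. We ask what the $\omega$-rule proves over other base logics, whether cut remains dispensable there, and whether the number of variables matters.

When the finite model property fails, the natural reaction is to abandon the rule. Thus Afshari et al.~\cite{ajl} use transfinite approximations to obtain a cut-free system for the $\mu$-calculus with converse. Finite validity has been studied through decision procedures, by Boja\'nczyk~\cite{boj} for converse, by B\'ar\'any and Boja\'nczyk~\cite{bb} for guarded fixed point logic, and by B\'ar\'any et al.~\cite{bcs} for guarded negation. There are also completeness theorems for finitary systems that cover many base logics at once. They restrict the fixed points~\cite{rv,schv}, or assume weakly transitive frames~\cite{bbf}, or replace Kripke frames with descriptive frames~\cite{bh}.

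Our starting point is an observation about closure ordinals. If an induction takes exactly $\omega$ steps, then we can define a second induction that waits until the first is finished and takes one more step. So a rule which says that all inductions close by stage $\omega$ in fact says that each of them closes at a finite stage. Running one induction after another is a known way to build closure ordinals, see Czarnecki~\cite{cz} and Gouveia and Santocanale~\cite{gs}. There one may choose the model and mark a part of it with a new atomic proposition. We have to work inside a given Lindenbaum algebra, and we find the room for the extra step in the finite stages of the first induction.

This argument determines the theorems of Kozen's system with cut over an arbitrary set of axioms. With at least two variables, they are the formulae that hold in all those models of the axioms in which every induction closes at a finite stage (Theorem~\ref{th:bounded}). Our main result follows: \emph{if a normal modal logic $L$ has the global finite model property, then the system over $L$ is sound and complete for the finite frames of $L$} (Theorem~\ref{th:finite}). The fixed points are unrestricted, and $L$ need not be canonical, decidable, or given by a sequent calculus. For such $L$, Kozen's justification can therefore be reversed: the $\omega$-rule preserves validity only if the $\mu$-calculus over $L$ has the finite model property (Corollary~\ref{c:converse}). The method also applies to first-order logic, where it gives completeness for the finitely valid sentences of guarded negation fixed point logic and of two-variable logic with monadic fixed points (Corollary~\ref{c:fo}). In the latter case no recursive finitary system can do this.

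The restriction to one variable in~\cite{ms} turns out to be a real boundary once converse is present. With one variable, the $\omega$-rule axiomatizes validity in all models and cut adds no theorems. With two variables, it axiomatizes validity in finite models and cut is indispensable (Theorem~\ref{th:cut}). A cut-free account of finite validity is recovered if the index of approximation is chosen once for the whole derivation (Theorem~\ref{th:uniform}). In contrast to~\cite{ms}, our proofs of these facts are semantic and provide no reduction procedure.

\section{Syntax and semantics}

We fix a finite non-empty set $I$ of modal indices, countably many atomic propositions $p$ with negations $\overline{p}$, and a non-empty countable set $\Var$ of fixed point variables. The \emph{number of variables} is the size of $\Var$. It limits all formulae in a derivation, including the cut formulae. A variable may be bound several times in a formula.

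\begin{definition}
\emph{Operator forms} are generated as follows, where $X\in\Var$ and $i\in I$:
\[
A ::= p \mid \overline{p} \mid \top \mid \bot \mid X \mid A\land A \mid A\lor A \mid \Box_i A \mid \Diamond_i A \mid \mu X.A \mid \nu X.A .
\]
A \emph{formula} is an operator form without free variables. A \emph{modal formula} is a formula without $\mu$ and $\nu$.
\end{definition}

The negation $\lnot A$ exchanges $p$ with $\overline p$, $\top$ with $\bot$, $\land$ with $\lor$, $\Box_i$ with $\Diamond_i$, and $\mu$ with $\nu$. It leaves variables unchanged. If the free variables of $A$ are among $\vec X$, then $A(\vec B)$ is the result of substituting $\vec B$ for them. For formulae $\vec B$ we have $\lnot(A(\vec B))=(\lnot A)(\lnot\vec B)$. We write $B\to C$ for $\lnot B\lor C$ and $\boxdot A$ for $\bigwedge_{i\in I}\Box_iA$. If at most $X$ is free in $A$, we put
\[
A^0(B):=B \quad\text{and}\quad A^{n+1}(B):=A(A^n(B)).
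\]
Several proofs below treat $A(\vec B)$ by induction on $A$, for all formulae $\vec B$ at once. In the cases $A=\mu Y.D$ and $A=\nu Y.D$ we always write $D_B$ for the operator form $D(\vec B,Y)$.

A \emph{frame} is a non-empty set $W$ of worlds with a binary relation $R_i$ for each $i\in I$. A \emph{model} is a frame with a valuation of the atomic propositions. An operator form $A$ denotes a monotone map $\val{A}$ on subsets of $W$ in the usual way, and a formula $F$ denotes a set $\val{F}\subseteq W$. We say that $F$ \emph{holds} in the model if $\val F=W$, and that it \emph{fails} otherwise. A \emph{model of} a set of formulae is one in which they all hold. A formula is \emph{valid} on a frame if it holds in every model on that frame.

\begin{definition}
A model is \emph{constructive} if $\val{\mu X.A}=\bigcup_n\val{A^n(\bot)}$ for every formula $\mu X.A$. It is \emph{bounded} if for every formula $\mu X.A$ there is an $n$ with $\val{\mu X.A}=\val{A^n(\bot)}$.
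\end{definition}

The first term is taken from~\cite{sanv}. By negation, the dual conditions hold for greatest fixed points. Finite models are bounded, and bounded models are constructive. There are also infinite bounded models. Lehr and Bruse~\cite{lb} determine the infinite words among them.

\begin{definition}
Let $L$ be a normal modal logic. A \emph{frame of $L$} is a frame on which $L$ is valid. The logic $L$ has the \emph{global finite model property} if the following holds for every finite set $H$ of modal formulae and every modal formula $C$: if $C$ fails in a model of $L\cup H$, then it fails in a model of $H$ on a finite frame of $L$.
\end{definition}

This property does not mention fixed points. It holds for the logics that admit filtration, such as $\K$, basic tense logic and multi-agent $\mathsf{S5}$, and for every extension of $\mathsf{K4}$ with the finite model property. We refer to~\cite{brv} for filtration and canonical models.

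\section{System $\sysM{T}$}

A \emph{sequent} is a finite set of formulae, which we read as their disjunction. Let $T$ be any set of formulae. The axioms and rules of $\sysM{T}$ are shown in Figure~\ref{fig:M}, where $\Diamond_i\Gamma:=\{\Diamond_iB\mid B\in\Gamma\}$. Derivations are well-founded trees. This is the infinitary system of~\cite{ms}, formulated in our language and extended by cut and the axioms $T$. For a normal modal logic $L$, we write $\sysM{L}$ for the system whose axioms $T$ are all results of substituting formulae for the atomic propositions in theorems of $L$.

\begin{figure}[ht]
\centering
\fbox{\parbox{.92\linewidth}{
\[
\Gamma,p,\overline p \qquad\qquad \Gamma,\top \qquad\qquad \Gamma,F \quad\text{for } F\in T
\]
\[
\infer{\Gamma,A,B}{\Gamma,A\lor B}{\lor}
\qquad
\infer{\Gamma,A\qquad\Gamma,B}{\Gamma,A\land B}{\land}
\qquad
\infer{\Gamma,A}{\Diamond_i\Gamma,\Box_iA,\Sigma}{\Box_i}
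\]
\[
\infer{\Gamma,A(\mu X.A)}{\Gamma,\mu X.A}{\clo}
\qquad
\infer{\Gamma,A^n(\top)\ \text{ for all } n}{\Gamma,\nu X.A}{\omega}
\qquad
\infer{\Gamma,A\qquad\Gamma,\lnot A}{\Gamma}{\cut}
\]
}}
\caption{System $\sysM{T}$}\label{fig:M}
\end{figure}

Weakening is admissible by induction on derivations. We write $B\le C$ if the sequent $\lnot B,C$ is derivable. By cut, this relation is transitive.

\begin{lemma}\label{l:basic}
The following hold in $\sysM{T}$.
\begin{enumerate}
\item If $B_j\le C_j$ for all $j$, then $A(\vec B)\le A(\vec C)$. In particular $F\le F$ for every formula $F$.
\item $A(\mu X.A)\le\mu X.A$, and $A^n(\bot)\le\mu X.A$ for all $n$.
\item If $A^n(\bot)\le C$ for all $n$, then $\mu X.A\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The third claim is an instance of $\omega$. We prove the first by induction on $A$, where only the fixed point cases need attention.

Let $A=\mu Y.D$. We show $D_B^n(\bot)\le\mu Y.D_C$ by a side induction on $n$. For $n=0$ this is an axiom. If it holds for $n$, then the main induction hypothesis gives $D_B^{n+1}(\bot)\le D_C(\mu Y.D_C)$, and we apply $\clo$. Now the third claim yields $\mu Y.D_B\le\mu Y.D_C$. For $A=\nu Y.D$ we obtain $\nu Y.D_B\le D_C^n(\top)$ in the same way, applying $\clo$ to $\mu Y.\lnot D_B$, and conclude by $\omega$.

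The second claim follows from the first by $\clo$ and induction on $n$.
\end{proof}

It follows that $\sysM{T}$ contains classical propositional logic and the laws of $\K$ for each $\Box_i$. The formulae modulo derivable equivalence thus form a Boolean algebra $\Alg_T$ with normal modal operators. We do not distinguish a formula from its class. A formula $F$ is \emph{consistent} if $\lnot F$ is not derivable, that is, if $F\neq0$ in $\Alg_T$.

\section{System $\sysG$}

We will study cut-elimination for the $\mu$-calculus with converse. Here $I=\{+,-\}$, and a \emph{tense model} is a model in which $R_-$ is the converse of $R_+$. The base logic is basic tense logic $\Kt$, which is axiomatized by $p\to\Box_+\Diamond_-p$ and $p\to\Box_-\Diamond_+p$.

The system $\sysM{\Kt}$ needs cut just to use its axioms. We therefore pass to labelled sequents in the style of~\cite{negri}. A \emph{labelled sequent} $E;\Gamma$ consists of a finite set $E$ of pairs of labels and a finite set $\Gamma$ of labelled formulae $x{:}A$. We put $(x,y)_+:=(x,y)$ and $(x,y)_-:=(y,x)$. The sequent \emph{holds} in a tense model if every assignment of worlds to labels that maps $E$ into $R_+$ makes some member of $\Gamma$ true.

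The cut-free system $\sysG$ is shown in Figure~\ref{fig:G}. In the rule $\Box_i$, the label $y$ must not occur in the conclusion. The system $\sysG+\cut$ also infers $E;\Gamma$ from $E;\Gamma,x{:}A$ and $E;\Gamma,x{:}\lnot A$. For a natural number $n$, the finitary system $\sysGn$ is obtained from $\sysG$ by keeping only the premise with index $n$ in the rule $\omega$. We say that one of these systems \emph{derives a formula} $F$ if it derives $\emptyset;x{:}F$.

\begin{figure}[ht]
\centering
\fbox{\parbox{.92\linewidth}{
\[
E;\Gamma,x{:}p,x{:}\overline p \qquad\qquad E;\Gamma,x{:}\top \qquad\qquad
\infer{E;\Gamma}{E,E';\Gamma,\Gamma'}{\mathsf{weak}}
\]
\[
\infer{E;\Gamma,x{:}A,x{:}B}{E;\Gamma,x{:}A\lor B}{\lor}
\qquad
\infer{E;\Gamma,x{:}A\qquad E;\Gamma,x{:}B}{E;\Gamma,x{:}A\land B}{\land}
\]
\[
\infer{E,(x,y)_i;\Gamma,y{:}A}{E;\Gamma,x{:}\Box_iA}{\Box_i}
\qquad
\infer{E,(x,y)_i;\Gamma,y{:}A}{E,(x,y)_i;\Gamma,x{:}\Diamond_iA}{\Diamond_i}
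\]
\[
\infer{E;\Gamma,x{:}A(\mu X.A)}{E;\Gamma,x{:}\mu X.A}{\clo}
\qquad
\infer{E;\Gamma,x{:}A^n(\top)\ \text{ for all } n}{E;\Gamma,x{:}\nu X.A}{\omega}
\]
}}
\caption{System $\sysG$}\label{fig:G}
\end{figure}

All rules other than $\omega$, including cut, are sound in every tense model. An instance of $\omega$ is sound in a model whenever $\val{\nu X.A}=\bigcap_n\val{A^n(\top)}$ for its main formula.

\begin{lemma}\label{l:embed}
If $\sysM{\Kt}$ derives a formula, then so does $\sysG+\cut$.
\end{lemma}
\begin{proof}
Every axiom of $\sysM{\Kt}$ is derivable from substitution instances of the two tense axioms, so we may assume that only these are used. By induction on a derivation of $\Gamma$ we derive $\emptyset;x{:}\Gamma$ for every label $x$.

For the rule $\Box_i$, choose $y\ne x$ and weaken $\emptyset;y{:}\Gamma,y{:}A$ by the pair $(x,y)_i$. Then apply $\Diamond_i$ to each member of $\Gamma$, apply $\Box_i$ to $A$, and weaken by $x{:}\Sigma$. The other rules carry over directly. This covers all derivations without tense axioms, so Lemma~\ref{l:basic} for $T=\emptyset$ gives $\emptyset;x{:}\lnot B,x{:}B$. The instances $\lnot B\lor\Box_+\Diamond_-B$ and $\lnot B\lor\Box_-\Diamond_+B$ follow by $\mathsf{weak}$, the modal rules and $\lor$.
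\end{proof}

\section{Bounding}

In this section we show that the $\omega$-rule allows us to assume that an induction closes at a finite stage. We first prove an algebraic lemma, which will be used again for first-order logic.

We call a monotone map $f$ on a Boolean algebra \emph{constructive} if the supremum $m$ of the increasing sequence $f^n(0)$ exists and satisfies $f(m)\le m$. In this case we write $\mu f$ for $m$. Note that $f(d)\le d$ implies $f^n(0)\le d$ for all $n$ and hence $\mu f\le d$.

\begin{lemma}\label{l:alg}
Let $f$ and $u$ be monotone maps on a Boolean algebra such that $f$ is constructive and $u(1)=1$. Put $m:=\mu f$ and $s_k:=\lnot m\lor f^k(0)$. Assume that for every $k$ the map
\[
g_k(y):=\bigl(\lnot s_k\land f(m\land(y\lor s_k))\bigr)\lor\bigl(s_k\land u(y\lor s_k)\bigr)
\]
is constructive. Then $1$ is the only upper bound of $\{u(s_n)\mid n\in\mathbb N\}$.
\end{lemma}

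Think of $u$ as `everywhere'. Outside $s_k$, the map $g_k$ continues the induction for $f$ from stage $k$. Inside $s_k$, it signals that this induction is finished.

\begin{proof}
Let $c$ be an upper bound. Fix $k$ and write $s:=s_k$, $g:=g_k$, $b_n:=g^n(0)$ and $b:=\mu g$. We first show by induction on $n$ that
\begin{equation}\label{eq:stage}
b_n\lor s\le s_{k+n}.
\end{equation}
This is clear for $n=0$. If it holds for $n$, then $m\land(b_n\lor s)\le f^{k+n}(0)$ and therefore
\[
b_{n+1}\lor s\le f^{k+n+1}(0)\lor s\le s_{k+n+1}.
\]
From \eqref{eq:stage} we get $s\land b_{n+1}\le u(b_n\lor s)\le u(s_{k+n})\le c$. Hence $b_n\le\lnot s\lor c$ for all $n$. Since $b$ is the supremum of the $b_n$, we conclude
\begin{equation}\label{eq:upper}
s\land b\le c.
\end{equation}

Next put $d:=m\land(b\lor s)$. We have $f(d)\le f(m)\le m$ and $\lnot s\land f(d)\le g(b)\le b$. Together these give $f(d)\le d$, and so $m\le d\le b\lor s$. Because $\lnot m\le s$, it follows that $b\lor s=1$. Thus
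\begin{equation}\label{eq:lower}
s=s\land u(b\lor s)\le g(b)\le b.
\end{equation}

By \eqref{eq:upper} and \eqref{eq:lower} we have $s_k\le c$, and $k$ was arbitrary. So $\lnot m\le c$ and $f^k(0)\le c$ for all $k$. The latter gives $m\le c$. Hence $c=1$.
\end{proof}

\begin{lemma}[Bounding]\label{l:bound}
Let $F$ be a consistent formula and let $\mu X.A$ be a formula. Let $U$ be an operator form, with at most $X$ free, such that $U(\top)$ is derivable. Then there is an $n$ such that
\[
F\land U\bigl((\mu X.A)\to A^n(\bot)\bigr)
\]
is consistent.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:basic}, every operator form with at most $X$ free induces a constructive map on $\Alg_T$. Let $f$ and $u$ be induced by $A$ and $U$. Put $M:=\mu X.A$ and $S_k:=M\to A^k(\bot)$. Then $g_k$ is induced by
\[
\bigl(\lnot S_k\land A(M\land(X\lor S_k))\bigr)\lor\bigl(S_k\land U(X\lor S_k)\bigr).
\]
The formulae $M$ and $S_k$ have no free variables, so nothing is captured and no further variable is needed. Hence Lemma~\ref{l:alg} applies. If $F\land U(S_n)$ were inconsistent for all $n$, then $\lnot F$ would be an upper bound of the $U(S_n)$ and thus derivable.
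\end{proof}

We use two kinds of operator forms $U$. The forms $\boxdot^jX$ are available with one variable. With a second variable $Z$ we also have the master modality
\[
\boxdot^*X:=\nu Z.(X\land\boxdot Z).
\]
The formula $\boxdot^*\top$ is derivable by $\omega$. The dual of Lemma~\ref{l:basic}(2) gives $\boxdot^*B\le B\land\boxdot\boxdot^*B$, and hence $\boxdot^*B\le\boxdot^jB$ for all $j$.

\section{Completeness}

We begin with arbitrary axioms and then turn to finite frames.

\begin{theorem}\label{th:bounded}
Let $T$ be any set of formulae and let $F$ be a formula.
\begin{enumerate}
\item $\sysM{T}$ derives $F$ if and only if $F$ holds in all constructive models of $T$.
\item With at least two variables, $\sysM{T}$ derives $F$ if and only if $F$ holds in all bounded models of $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Soundness follows by induction on derivations. For completeness assume that $F$ is not derivable.

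Enumerate all pairs $(\mu X.A,U)$ in which $\mu X.A$ is a formula and $U$ is one of the forms $\boxdot^jX$ or, if there is a second variable, $\boxdot^*X$. Put $F_0:=\lnot F$. Given the consistent formula $F_t$ and the $t$-th pair, Lemma~\ref{l:bound} provides an $n$ such that
\[
F_{t+1}:=F_t\land U\bigl((\mu X.A)\to A^n(\bot)\bigr)
\]
is consistent. Let $w_0$ be an ultrafilter of $\Alg_T$ that contains all $F_t$.

For ultrafilters $w$ and $v$, let $wR_iv$ if $\Box_iB\in w$ implies $B\in v$ for all $B$. Let $W$ be the set of ultrafilters reachable from $w_0$ in finitely many steps. Put $|B|:=\{w\in W\mid B\in w\}$ and interpret $p$ by $|p|$. As for any canonical model, the map $|\cdot|$ commutes with the Boolean and modal operations.

If $w$ is reached in $j$ steps and $\boxdot^jB\in w_0$, then $B\in w$. So the choice of $w_0$ and Lemma~\ref{l:basic}(2) give, for every formula $\mu X.A$,
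\begin{equation}\label{eq:union}
|\mu X.A|=\bigcup_n|A^n(\bot)|.
\end{equation}
If there is a second variable, then a single $n$ serves for all $j$, and we get
\begin{equation}\label{eq:one}
|\mu X.A|=|A^n(\bot)|\quad\text{for some } n.
\end{equation}

We now show $\val{A}(|\vec B|)=|A(\vec B)|$ by induction on $A$. Only the fixed point cases remain. Let $A=\mu Y.D$ and put $\varphi(S):=\val{D}(|\vec B|,S)$. The induction hypothesis says that $\varphi(|C|)=|D_B(C)|$ for every formula $C$. Hence the set $P:=|\mu Y.D_B|$ satisfies $\varphi(P)\subseteq P$ by Lemma~\ref{l:basic}(2), and $P=\bigcup_n\varphi^n(\emptyset)$ by \eqref{eq:union}. So $P$ is the least fixed point of $\varphi$. For $A=\nu Y.D$ we apply the same two facts to $\mu Y.\lnot D_B$ and take complements. They show that $Q:=|\nu Y.D_B|$ satisfies $Q\subseteq\varphi(Q)$ and $Q=\bigcap_n\varphi^n(W)$. So $Q$ is the greatest fixed point of $\varphi$.

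In particular $\val B=|B|$ for all formulae $B$. We have obtained a model of $T$ in which $F$ is false at $w_0$. It is constructive by \eqref{eq:union}, and with two variables it is bounded by \eqref{eq:one}.
\end{proof}

For converse and for guarded logics, finite satisfiability is known to be a matter of bounded ranks~\cite{boj,bb}. We only need the following simple form of this idea.

\begin{lemma}\label{l:elim}
Let $\Mod$ be a bounded model, let $A$ be an operator form, and let $\vec B$ be modal formulae. There are a modal formula $C$ and a finite set $H$ of modal formulae such that $\Mod$ is a model of $H$ and $\val{A(\vec B)}=\val C$ in every model of $H$.
\end{lemma}
\begin{proof}
By induction on $A$. In the Boolean and modal cases we combine the formulae given by the induction hypothesis and take the union of the sets.

Let $A=\mu Y.D$. Choose $n$ such that $\val{\mu Y.D_B}=\val{D_B^n(\bot)}$ in $\Mod$. Put $C_0:=\bot$. For $j\le n$, let $C_{j+1}$ and $H_j$ be given by the induction hypothesis for $D$ and $\vec B,C_j$. In every model of $H':=H_0\cup\dots\cup H_n$ we have $\val{C_j}=\val{D_B^j(\bot)}$ for all $j\le n+1$. Therefore $\Mod$ is a model of
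\[
H:=H'\cup\{C_{n+1}\to C_n\}.
\]
In every model of $H$ the iteration of $D_B$ stops at stage $n$, so we may take $C:=C_n$. For $A=\nu Y.D$ we start with $C_0:=\top$ and add $C_n\to C_{n+1}$ instead.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{th:finite}
Assume that there are at least two variables, and let $L$ be a normal modal logic with the global finite model property. Then $\sysM{L}$ derives a formula if and only if it is valid on all finite frames of $L$.
\end{theorem}
\begin{proof}
A model on a finite frame of $L$ is bounded, and all axioms of $\sysM{L}$ hold in it. This gives soundness.

Assume that $F$ is not derivable. By Theorem~\ref{th:bounded} it fails in a bounded model $\Mod$ of $L$. Take $C$ and $H$ for $\Mod$ and $F$ as in Lemma~\ref{l:elim}. Then $C$ fails in $\Mod$, which is a model of $L\cup H$. So $C$ fails in a model of $H$ on a finite frame of $L$. In that model $\val F=\val C$, and hence $F$ fails there too.
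\end{proof}

For $L=\K$, the next corollary contains the step from the finite model property to the $\omega$-rule that is used in~\cite{kozen}. The new implications are those that lead to the first statement.

\begin{corollary}\label{c:converse}
Under the assumptions of Theorem~\ref{th:finite}, let $\mathcal C$ be a class of frames of $L$ that contains the finite ones. The following are equivalent.
\begin{enumerate}
\item Every formula that is satisfiable on $\mathcal C$ is satisfiable on a finite frame in $\mathcal C$.
\item Every formula that is satisfiable on $\mathcal C$ is satisfiable in a constructive model on a frame in $\mathcal C$.
\item The $\omega$-rule preserves validity on $\mathcal C$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement implies the second because finite models are constructive. Assume the second. If the conclusion of an instance of $\omega$ is not valid on $\mathcal C$, then it fails in a constructive model on a frame in $\mathcal C$, and so does one of the premises. Finally assume the third statement. Then $\sysM{L}$ is sound for $\mathcal C$. By Theorem~\ref{th:finite}, every formula that is valid on the finite frames in $\mathcal C$ is derivable and hence valid on $\mathcal C$.
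\end{proof}

\section{Cut elimination}

We return to the $\mu$-calculus with converse. A formula is called \emph{valid} if it holds in all tense models and \emph{finitely valid} if it holds in all finite ones. First we show that $\sysG$ derives every valid formula. This is a saturation argument of the kind used in~\cite{jks,ajl}. We include it because we will need the construction again.

\begin{definition}\label{d:sat}
A pair $E;\Delta$ of possibly infinite sets of pairs of labels and of labelled formulae is \emph{saturated} if the following hold for all labels $x$.
\begin{enumerate}
\item $\Delta$ contains neither $x{:}\top$ nor both of $x{:}p$ and $x{:}\overline p$.
\item If $x{:}A\lor B\in\Delta$, then $x{:}A\in\Delta$ and $x{:}B\in\Delta$.
\item If $x{:}A\land B\in\Delta$, then $x{:}A\in\Delta$ or $x{:}B\in\Delta$.
\item If $x{:}\Box_iA\in\Delta$, then $y{:}A\in\Delta$ for some $y$ with $(x,y)_i\in E$.
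\item If $x{:}\Diamond_iA\in\Delta$, then $y{:}A\in\Delta$ for all $y$ with $(x,y)_i\in E$.
\item If $x{:}\mu X.A\in\Delta$, then $x{:}A(\mu X.A)\in\Delta$.
\item If $x{:}\nu X.A\in\Delta$, then $x{:}A^n(\top)\in\Delta$ for some $n$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:sat}
Let $F$ be a formula.
\begin{enumerate}
\item If $\sysG$ does not derive $F$, then there is a saturated pair $E;\Delta$ with $x{:}F\in\Delta$.
\item If $E;\Delta$ is saturated and $x{:}F\in\Delta$, then $F$ fails in a tense model whose worlds are the labels of $E;\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim we build an increasing sequence of underivable sequents, starting with $\emptyset;x{:}F$. Each demand made by clauses 2--7 of Definition~\ref{d:sat} corresponds to a rule instance that has the current sequent as its conclusion and keeps the main formula in the premises. Some premise is underivable, and we continue with it. Only countably many demands arise, so we can attend to each of them at some step. The union of the sequence is saturated.

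For the second claim let $W$ be the set of labels and put $\langle B\rangle:=\{y\in W\mid y{:}B\notin\Delta\}$. Let $R_+:=E$ and interpret $p$ by $\langle p\rangle$. We show
\[
\val A(\langle\vec B\rangle)\subseteq\langle A(\vec B)\rangle
\]
by induction on $A$. The cases without fixed points follow from clauses 1--5. In the other two cases put $\varphi(S):=\val D(\langle\vec B\rangle,S)$. The induction hypothesis gives $\varphi(\langle C\rangle)\subseteq\langle D_B(C)\rangle$ for every formula $C$. By clause 6 we get $\varphi(\langle\mu Y.D_B\rangle)\subseteq\langle\mu Y.D_B\rangle$, so $\langle\mu Y.D_B\rangle$ includes the least fixed point of $\varphi$. Since $\langle\top\rangle=W$, we also get $\varphi^n(W)\subseteq\langle D_B^n(\top)\rangle$ for all $n$. By clause 7, the greatest fixed point of $\varphi$ is therefore included in $\langle\nu Y.D_B\rangle$.

In particular $\val F\subseteq\langle F\rangle$, so $F$ is false at $x$.
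\end{proof}

A formula is \emph{alternation-free} if no subform that begins with $\mu$ has a free variable bound by a $\nu$ further out, and vice versa. Every formula with one variable is alternation-free. A tense model is \emph{locally finite} if each world has finitely many successors and finitely many predecessors. By the tree model theorem of Vardi~\cite{vardi}, a satisfiable formula of the $\mu$-calculus with converse is satisfiable in a tree of bounded branching, and hence in a locally finite model.

\begin{lemma}\label{l:lf}
If the formula $\nu X.A$ is alternation-free, then $\val{\nu X.A}=\bigcap_n\val{A^n(\top)}$ in every locally finite tense model.
\end{lemma}
\begin{proof}
Call a monotone map \emph{cocontinuous} if it commutes with intersections of decreasing $\omega$-chains in all arguments jointly. The greatest fixed point of such a map is the intersection of its finite iterates on $W$. It remains to show that $\val A$ is cocontinuous.

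The outermost subforms of $A$ that begin with $\mu$ have no free variables. So $A$ is built from formulae and variables by $\land$, $\lor$, $\Box_i$, $\Diamond_i$ and $\nu$. The first three operations are cocontinuous in every model, and $\Diamond_i$ is cocontinuous by local finiteness. If $\val D$ is cocontinuous, then $\val{\nu Y.D}$ is the intersection of finite iterates of $\val D$. An intersection of cocontinuous maps is again cocontinuous.
\end{proof}

We will use the formula
\[
F_\infty:=\mu X.\Box_+(X\lor\nu X.\Diamond_-X).
\]
Its negation is a version of Streett's infinity axiom~\cite{streett}. It is true at $w_0$ if and only if there is an infinite path $w_0R_+w_1R_+w_2\cdots$ such that no infinite $R_-$-path starts at any $w_j$ with $j\geq1$. In a finite model some such $w_j$ lies on a cycle, which is impossible. So $F_\infty$ is finitely valid. It is not valid, since it is false everywhere in the natural numbers with the successor relation.

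\begin{theorem}\label{th:cut}
The following hold for the $\mu$-calculus with converse.
\begin{enumerate}
\item If $\sysG+\cut$ derives an alternation-free formula $F$ using only alternation-free cut formulae, then $F$ is valid and $\sysG$ derives $F$.
\item With one variable, each of $\sysG$, $\sysG+\cut$ and $\sysM{\Kt}$ derives exactly the valid formulae.
\item With at least two variables, $\sysG+\cut$ and $\sysM{\Kt}$ derive exactly the finitely valid formulae. The one-variable formula $F_\infty$ is among them, but $\sysG$ does not derive it, even with alternation-free cuts.
\end{enumerate}
\end{theorem}
\begin{proof}
Alternation-free formulae are closed under negation and under passing from the main formula of a rule to its minor formulae. So in the first claim all formulae of the derivation are alternation-free. By Lemma~\ref{l:lf}, the derivation is sound in every locally finite tense model. Hence $F$ is valid by Vardi's theorem, and $\sysG$ derives it by Lemma~\ref{l:sat}.

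In the second claim, soundness follows from the first claim and Lemma~\ref{l:embed}. The labelled systems are complete by Lemma~\ref{l:sat}. The system $\sysM{\Kt}$ is complete because the countermodel built for Theorem~\ref{th:bounded} is a tense model: as usual, the tense axioms make the two canonical relations converse to each other.

In the third claim, both systems are sound in finite tense models, and they are complete by Theorem~\ref{th:finite} and Lemma~\ref{l:embed}. The statement on $F_\infty$ follows from the first claim.
\end{proof}

The system $\sysG$ misses $F_\infty$ because each instance of $\omega$ ranges over its indices independently of the others. Cuts allow us to assume a common bound. The next theorem shows that this is all they do.

\begin{theorem}\label{th:uniform}
With at least two variables, $\sysG+\cut$ derives a formula $F$ if and only if the finitary cut-free system $\sysGn$ derives $F$ for every $n$.
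\end{theorem}
\begin{proof}
By Theorem~\ref{th:cut} it suffices to show that the second condition is equivalent to finite validity. The system $\sysGn$ is sound in tense models with at most $n$ worlds, which gives one direction.

Assume that $\sysGn$ does not derive $F$. The construction in Lemma~\ref{l:sat} then yields a saturated pair $E;\Delta$ with $x{:}F\in\Delta$, in which clause 7 is always met with this $n$. Call the formulae that Definition~\ref{d:sat} demands for a formula $B$, with this $n$, the \emph{components} of $B$. The construction only adds components.

We claim that for every operator form $A$ and all formulae $\vec B$ there is a finite set $S$ such that $A(\vec B)$ and all components of members of $S$ belong to $S\cup\{\vec B\}$. This follows by induction on $A$. For $A=\mu Y.D$ we take the set for $D$ and $\vec B,\mu Y.D_B$, and we add $\mu Y.D_B$. For $A=\nu Y.D$ we take the union of the sets for $D$ and $\vec B,D_B^j(\top)$ with $j<n$, and we add $\top$ and $\nu Y.D_B$. The other cases are immediate. Applying the claim to $F$, we see that only finitely many formulae occur in $\Delta$.

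Now identify two labels if they carry the same formulae in $\Delta$. The image of $E;\Delta$ is again saturated and has finitely many labels. By Lemma~\ref{l:sat}(2), $F$ fails in a finite tense model.
\end{proof}

\section{First-order fixed points}

We finally consider first-order logic with equality over a countable relational signature. Now $\Var$ consists of relation variables of all arities. Operator forms are in negation normal form and have the additional cases
\[
X(\bar y),\qquad[\mu X\bar x.A](\bar y),\qquad[\nu X\bar x.A](\bar y),
\]
where the variables $\bar x$ are distinct and include all free individual variables of $A$. A formula is an operator form without free relation variables. If the free variables of a formula $B$ are among $\bar x$, then $A(B)$ is obtained by replacing each free $X(\bar y)$ with $B(\bar y)$. Bound individual variables are renamed as necessary.

The system $\sysF$ is a Tait calculus for first-order logic with equality, weakening and cut, whose axioms and rules apply to all these formulae. In addition it has the rules
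\[
\infer{\Gamma,A([\mu X\bar x.A](\bar x))(\bar y)}{\Gamma,[\mu X\bar x.A](\bar y)}{\clo}
\qquad\text{and}\qquad
\infer{\Gamma,A^n(\top)(\bar y)\ \text{ for all } n}{\Gamma,[\nu X\bar x.A](\bar y)}{\omega}.
\]
A structure is \emph{bounded} if every formula $[\mu X\bar x.A](\bar x)$ is equivalent in it to some $A^n(\bot)$.

\begin{theorem}\label{th:fo}
$\sysF$ derives a sentence if and only if it is true in all bounded structures.
\end{theorem}
\begin{proof}
Soundness follows by induction on derivations. For completeness, note that derivable sequents are closed under substitution of individual variables, by the quantifier rules and cut. With this, the proof of Lemma~\ref{l:basic} goes through for $\sysF$.

Fix $\bar x$ and a relation variable $X$ of the same length. The formulae with free variables among $\bar x$ form a Boolean algebra modulo derivable equivalence. Every operator form with at most $X$ and $\bar x$ free induces a constructive map on it. So the proof of Lemma~\ref{l:bound} applies with $U:=\forall\bar x\,X(\bar x)$. It shows that for every formula $[\mu X\bar x.A](\bar x)$, a consistent sentence remains consistent if we add the conjunct
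\begin{equation}\label{eq:fo}
\forall\bar x\,\bigl([\mu X\bar x.A](\bar x)\to A^n(\bot)\bigr)
\end{equation}
for a suitable $n$.

Assume that $F$ is not derivable. As in Theorem~\ref{th:bounded}, we obtain a set $\Theta$ of sentences that contains $\lnot F$ and a sentence \eqref{eq:fo} for each least fixed point formula, such that every finite conjunction from $\Theta$ is consistent. Regard each $[\mu X\bar x.A]$ without free relation variables as a new relation symbol, and $[\nu X\bar x.\lnot A]$ as its negation. Then $\Theta$ together with all derivable sentences is a consistent first-order theory. It has a model by G\"odel's completeness theorem.

Let $|B|$ be the relation defined by $B$ in this model. Then \eqref{eq:union} and \eqref{eq:one} hold. The induction in the proof of Theorem~\ref{th:bounded} shows that each new symbol denotes the corresponding least fixed point. So the reduct to the original signature is a bounded structure in which $F$ is false.
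\end{proof}

The system $\sysF$ is not complete for all finitely valid sentences. Indeed $(\mathbb Q,<)$ is bounded, because only finitely many relations of each arity are invariant under its automorphisms. We obtain completeness for the following three classes, whose members we identify with their negation normal forms. In each case fixed points are only formed for positively occurring relation variables.

\emph{Guarded negation fixed point logic}~\cite{bcs} is built from atoms and from $X(\bar y)$ by $\land$, $\lor$, $\exists$ and two further constructions. The first is $\alpha\land\lnot A$, where the atom $\alpha$ contains all free individual variables of $A$. The second is $[\mu X\bar x.\gamma\land A](\bar y)$, where $\gamma$ is a disjunction of formulae $\exists\bar z\,\alpha$ whose atoms $\alpha$ contain all of $\bar x$. Atoms may be equations, but they do not contain relation variables. Every sentence of guarded fixed point logic is equivalent to a sentence of this logic, and every satisfiable sentence of its first-order part has a finite model~\cite{bcs}.

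\emph{Two-variable fixed point logic} has only two individual variables and only unary relation variables. Every satisfiable sentence of its first-order part has a finite model~\cite{mortimer}. Finite satisfiability for the whole logic is undecidable~\cite{gor}, so its finitely valid sentences are not recursively enumerable.

The third class consists of the sentences $\mathrm{WO}\to G$ with arbitrary $G$. Here $\mathrm{WO}$ says that $<$ is a linear order and that every element belongs to $[\mu Xx.\forall y\,(y<x\to X(y))]$.

\begin{corollary}\label{c:fo}
Let $F$ be a sentence that is equivalent, in all structures, to a sentence of guarded negation fixed point logic, to a sentence of two-variable fixed point logic, or to a sentence $\mathrm{WO}\to G$. Then $\sysF$ derives $F$ if and only if $F$ is true in all finite structures.
\end{corollary}
\begin{proof}
Finite structures are bounded, which gives soundness. If $F$ is not derivable, then by Theorem~\ref{th:fo} it is false in a bounded structure $\Mod$. We have to make it false in a finite structure, and we may assume that $F$ itself belongs to one of the three classes.

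In the third case $\Mod$ satisfies $\mathrm{WO}$. The $n$-th stage of the induction in $\mathrm{WO}$ has at most $n$ elements, so $\Mod$ is finite.

In the other two cases we repeat the proof of Lemma~\ref{l:elim}, by induction on the syntax of the fragment and with $\vec B$ in its first-order part. The fixed point step now adds the sentence $\forall\bar x\,(C_{n+1}\to C_n)$ to $H$. Both first-order parts are closed under renaming and identifying free variables, so all formulae $C_j$ stay in them. For two-variable logic, the added sentence has two variables as well. For guarded negation, we can take $C_{n+1}$ with $\gamma$ as a conjunct. The added sentence is then equivalent to the conjunction of the sentences
\[
\lnot\exists\bar x\bar z\,\bigl(C_{n+1}\land(\alpha\land\lnot C_n)\bigr),
\]
one for each disjunct $\exists\bar z\,\alpha$ of $\gamma$. These are expressible in the fragment, since the negation of a sentence $B$ is equivalent to $\exists x\,(x=x\land\lnot B)$.

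We thus obtain a sentence $C$ and a finite set $H$ of sentences in the first-order part, such that $H$ is true in $\Mod$ and $F$ is equivalent to $C$ in every model of $H$. The sentence $\bigwedge H\land\lnot C$ is true in $\Mod$ and therefore has a finite model. In this model $F$ is false.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ajl}
Bahareh Afshari, Gerhard J\"ager \& Graham E. Leigh (2019): \emph{An infinitary treatment of full mu-calculus}. In: WoLLIC 2019, LNCS 11541, Springer, pp.~17--34.

\bibitem{bbf}
Alexandru Baltag, Nick Bezhanishvili \& David Fern\'andez-Duque (2021): \emph{The topological mu-calculus: completeness and decidability}. In: LICS 2021. arXiv:2105.08231.

\bibitem{bb}
Vince B\'ar\'any \& Miko{\l}aj Boja\'nczyk (2012): \emph{Finite satisfiability for guarded fixpoint logic}. Information Processing Letters 112(10), pp.~371--375.

\bibitem{bcs}
Vince B\'ar\'any, Balder ten Cate \& Luc Segoufin (2015): \emph{Guarded negation}. Journal of the ACM 62(3), article 22.

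\bibitem{bh}
Nick Bezhanishvili \& Ian Hodkinson (2012): \emph{Sahlqvist theorem for modal fixed point logic}. Theoretical Computer Science 424, pp.~1--19.

\bibitem{brv}
Patrick Blackburn, Maarten de Rijke \& Yde Venema (2001): \emph{Modal Logic}. Cambridge University Press.

\bibitem{boj}
Miko{\l}aj Boja\'nczyk (2002): \emph{Two-way alternating automata and finite models}. In: ICALP 2002, LNCS 2380, Springer, pp.~833--844.

\bibitem{cz}
Marek Czarnecki (2010): \emph{How fast can the fixpoints in modal mu-calculus be reached?} In: Fixed Points in Computer Science 2010.

\bibitem{gs}
Maria Jo\~ao Gouveia \& Luigi Santocanale (2019): \emph{$\aleph_1$ and the modal $\mu$-calculus}. Logical Methods in Computer Science 15(4), pp.~1:1--1:34.

\bibitem{gor}
Erich Gr\"adel, Martin Otto \& Eric Rosen (1999): \emph{Undecidability results on two-variable logics}. Archive for Mathematical Logic 38, pp.~313--354.

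\bibitem{gw}
Erich Gr\"adel \& Igor Walukiewicz (1999): \emph{Guarded fixed point logic}. In: LICS 1999, pp.~45--54.

\bibitem{jks}
Gerhard J\"ager, Mathis Kretz \& Thomas Studer (2008): \emph{Canonical completeness of infinitary $\mu$}. Journal of Logic and Algebraic Programming 76(2), pp.~270--292.

\bibitem{kozen}
Dexter Kozen (1988): \emph{A finite model theorem for the propositional $\mu$-calculus}. Studia Logica 47(3), pp.~233--241.

\bibitem{lb}
Fabian Lehr \& Florian Bruse (2026): \emph{Finite convergence of the modal mu-calculus on almost-periodic words}. arXiv:2607.08181.

\bibitem{ms}
Grigori Mints \& Thomas Studer (2012): \emph{Cut-elimination for the mu-calculus with one variable}. In: Fixed Points in Computer Science 2012, EPTCS 77. arXiv:1202.3501.

\bibitem{mortimer}
Michael Mortimer (1975): \emph{On languages with two variables}. Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik 21, pp.~135--140.

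\bibitem{negri}
Sara Negri (2005): \emph{Proof analysis in modal logic}. Journal of Philosophical Logic 34, pp.~507--544.

\bibitem{rv}
Jan Rooduijn \& Yde Venema (2021): \emph{Filtration and canonical completeness for continuous modal $\mu$-calculi}. In: GandALF 2021, EPTCS 346.

\bibitem{sanv}
Luigi Santocanale \& Yde Venema (2010): \emph{Completeness for flat modal fixpoint logics}. Annals of Pure and Applied Logic 162(1), pp.~55--82.

\bibitem{schv}
Lutz Schr\"oder \& Yde Venema (2018): \emph{Completeness of flat coalgebraic fixpoint logics}. ACM Transactions on Computational Logic 19(1). arXiv:1004.2717.

\bibitem{streett}
Robert S. Streett (1982): \emph{Propositional dynamic logic of looping and converse is elementarily decidable}. Information and Control 54, pp.~121--141.

\bibitem{vardi}
Moshe Y. Vardi (1998): \emph{Reasoning about the past with two-way automata}. In: ICALP 1998, LNCS 1443, Springer, pp.~628--641.

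\end{thebibliography}

\end{document}
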